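# No Goldstein or Wolfe line search with fixed parameters accelerates steepest descent in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract** Steepest descent on smooth convex functions can be accelerated by the choice of step sizes alone. This paper shows that, in the worst case, it cannot be accelerated by steps that satisfy the Goldstein conditions, the Wolfe conditions, or the sufficient descent condition of Neumaier and Kimiaei. Fix the line search parameters. In a dimension depending only on them, and for every sufficiently large $\kappa$, we construct a strongly convex function with condition number at most $\kappa$ and an open set of starting points from which *every* sequence of acceptable steps needs $\Omega(\kappa\log\varepsilon^{-1})$ iterations to reach relative accuracy $\varepsilon$. If only the Armijo condition is imposed, $\mathcal O(\log(\kappa/\varepsilon))$ steps suffice on the same function. For convex functions, the lower bound on the error after $N$ iterations is $\Omega(1/N)$. The dimension and the constants are large.

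**Keywords** Unconstrained optimization · line search · steepest descent · lower complexity bounds

**AMS Subject Classification:** primary 90C25, secondary 90C60.

## 1 Introduction

We consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is convex with Lipschitz continuous gradient $g$, and the **steepest descent method**

$$x^{\ell+1}=x^\ell-\alpha_\ell\, g(x^\ell). \tag{2}$$

A classical line search subjects $\alpha_\ell$ to two tests. The **Armijo condition** (Armijo [4]) rejects long steps, and a second test rejects short ones. Different second tests give the **Goldstein conditions** (Goldstein [8]) and the **Wolfe conditions** (Wolfe [21]). The line search `CLS` of Neumaier & Kimiaei [16] merges both tests into a single **sufficient descent condition**. They prove that every step satisfying it is efficient in the sense of Warth & Werner [20]. For (2) and condition number $\kappa$, this gives the complexity $\mathcal O(\kappa\log\varepsilon^{-1})$.

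These conditions leave a wide interval of step sizes, and the complexity bound describes the worst choice from it. We ask what the best choice achieves.

For exact line searches, the order $\kappa\log\varepsilon^{-1}$ is attained on quadratics; see Akaike [1] and de Klerk et al. [7]. Such examples say little about inexact searches. Raydan & Svaiter [18] observed that randomly relaxing the exact step speeds up the method considerably on quadratics, and Gonzaga & Schneider [9] break its zigzagging by inserting short steps.

On general convex functions, Grimmer [10] improved the classical bound by using occasional long steps. Altschuler & Parrilo [2,3] found step size schedules with complexity $\mathcal O(\kappa^{0.787}\log\varepsilon^{-1})$ and, without strong convexity, error $\mathcal O(N^{-1.271})$. Lower bounds for *predetermined* schedules were proved by Ma & Chen [14]. They were sharpened to match the exponents of [2,3] by Ye & Liu [13,22] and Jeong & Hong [12]. These bounds do not apply to line searches, and an adaptive rule with a better exponent is given in [23]. The bounds of Nemirovsky & Yudin [15] do apply, but they give only $\Omega(\sqrt\kappa\log\varepsilon^{-1})$ and $\Omega(N^{-2})$, in a dimension that grows with the number of iterations.

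**What is new.** For fixed line search parameters, and in a dimension that depends only on them, we prove the following.

- For every large $\kappa$, there is one function on which all runs of (2) with acceptable steps, from an open set of starting points, need $\Omega(\kappa\log\varepsilon^{-1})$ iterations. The bound for convex functions is $\Omega(1/N)$ (Theorem 3). The steps may be chosen randomly or with complete knowledge of $f$.
- These bounds also hold for nonmonotone line searches with fixed memory.
- For the sufficient descent condition, the first bound extends to arbitrary directions within a sufficiently small fixed angle of $-g$ (Theorem 4).
- The loss is caused by the test against short steps. On the same function, $\mathcal O(\log(\kappa/\varepsilon))$ efficient Armijo steps suffice (Theorem 5).

Section 4 also shows that both orders are attained under the sufficient descent condition, and that quadratics of fixed dimension cannot yield the first bound when this condition has a small parameter.

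Our constants are very large, so the results concern orders of complexity. They do not cover conjugate gradient or quasi-Newton directions in general, nor backtracking that accepts an arbitrarily short first trial step.

The hard function has the form $F(y)+\frac12\sigma t^2$, a valley with floor $y=0$. A long step is possible only very close to the floor. Near the floor, however, every acceptable step overshoots it and ends at least as far away as it started. It therefore suffices to make every search ray miss the floor by a fixed fraction of $\|y\|$.

To achieve this, we give each gradient a component along a new coordinate, an idea that goes back to [15]. The main work is to do so with one convex function for all step sequences at once, and to reuse finitely many coordinates forever.

## 2 A hard function for line searches

In this section, we define the class of step sequences to be studied and construct $F$. The norm is Euclidean, and all objective functions satisfy the following assumption.

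(L) The function $f$ is convex and differentiable on $\mathbb R^n$, it has a minimizer $\widehat x$, and its gradient $g$ has the Lipschitz constant $\overline\gamma$.

If $f$ is also strongly convex with modulus $\overline\gamma/\kappa$, we say that its **condition number** is at most $\kappa$.

### 2.1 Admissible runs

For a point $x$ and a descent direction $p$, put $\psi(\alpha):=f(x+\alpha p)$ and $\nu:=-g(x)^Tp>0$. The **Goldstein quotient** is

$$\mu(\alpha):=\frac{\psi(0)-\psi(\alpha)}{\alpha\nu}\quad\text{for }\alpha>0. \tag{3}$$

The Armijo condition reads $\mu(\alpha)\ge\mu'$, and the Goldstein conditions read $\mu'\le\mu(\alpha)\le\mu''$, where $0<\mu'<\mu''<1$. The sufficient descent condition (**SDC**) of [16] is

$$\mu(\alpha)|\mu(\alpha)-1|\ge\beta,\qquad\beta\in\,]0,\tfrac14[. \tag{4}$$

The Wolfe conditions consist of the Armijo condition and the **curvature condition**

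$$\psi'(\alpha)\ge-\eta\nu,\qquad\eta\in\,]0,1[. \tag{5}$$

Since $\psi$ is convex,

$$\mu(\alpha)\le1,\qquad\psi'(\alpha)\ge-\mu(\alpha)\nu. \tag{6}$$

Except in Theorem 4, we take $p=-g(x)$, so that $\nu=\|g(x)\|^2$. Let $\alpha_W(x)$ be the smallest step size satisfying (5). It exists because $\psi'$ is continuous and $\psi$ is bounded below.

Fix $\eta\in\,]0,1[$, $K\ge1$, and an integer $M\ge0$, and put $I_\ell:=\{\max(0,\ell-M),\dots,\ell\}$. We call a run of (2) **admissible** if, for all $\ell$,

$$\alpha_\ell\ge K^{-1}\min_{i\in I_\ell}\alpha_W(x^i), \tag{7}$$

$$f(x^{\ell+1})\le\max_{i\in I_\ell}f(x^i). \tag{8}$$

Nothing is assumed about how the step sizes are found.

**Proposition 1** *A run of* (2) *is admissible in each of the following cases.*

*(i) All steps satisfy the SDC, with $\eta=1-\beta$, $K=1$, $M=0$.*

*(ii) All steps satisfy the Goldstein conditions with $\mu''=\eta$, satisfy the Wolfe conditions, or are exact, with $K=1$, $M=0$.*

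*(iii) All steps satisfy the nonmonotone Armijo condition $\psi(\alpha)\le\max_{i\in I_\ell}f(x^i)-\mu'\alpha\nu$ of Grippo et al.* [11]*, where $0<\mu'\le\eta$. Moreover, each step either satisfies* (5) *or is at least $K^{-1}$ times a trial step that violates this Armijo condition.*

*Proof* By (6), $\mu(\alpha)\le\eta$ implies (5), hence $\alpha\ge\alpha_W(x)$. Also by (6), the SDC implies $\beta\le\mu(\alpha)\le1-\beta$. An exact step has $\psi'(\alpha)=0$, and a rejected trial step in (iii) has $\mu(\alpha)<\mu'\le\eta$. This gives (7) in all cases, and (8) is immediate. □

### 2.2 A cycle of cones

Let $0<a\le1$ and $b\ge2/a^2$. These will be the bounds on the step sizes. Put

$$\rho:=\frac{\sqrt a}{10},\quad\theta:=\frac{\rho^2}{2b},\quad\varepsilon_0:=\frac{\theta}{100},\quad q:=\frac1{\sqrt{1+\theta}},\quad q':=\frac q{\sqrt{1+\rho^2}}, \tag{9}$$

and $d:=2\lceil3\theta^{-1}\log\varepsilon_0^{-1}\rceil$. Then

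$$\rho\le\tfrac1{10},\quad\sqrt\theta\le\tfrac12a\rho,\quad1-q^2\ge0.99\,\theta,\quad1-q\ge\tfrac13\theta,\quad q^{d/2}\le\varepsilon_0. \tag{10}$$

The coordinates and the unit vectors $e_k$ of $\mathbb R^d$ are indexed modulo $d$. For $j=0,\dots,d-1$, we say that coordinate $k-j$ has **age** $j$ at stage $k$. Thus $k$ is the youngest coordinate and $k+1$ the oldest. The coordinates of age at least $j$ have the norm

$$T_{k,j}(y):=\Big(\sum_{i=j}^{d-1}y_{k-i}^2\Big)^{1/2}.$$

Let $S_k$ be the cone of all $y\ne0$ that satisfy, for $j=0,\dots,d-1$, the two conditions

$$T_{k,j}(y)\le q^j\|y\|, \tag{11}$$

$$y_{k-j}\ge-\frac{j\varepsilon_0}{d}\|y\|\quad\text{or}\quad T_{k,j}(y)\le q'\|y\|. \tag{12}$$

Condition (11) makes old coordinates small enough to be reused. Condition (12) is needed for convexity.

The cone $S_k$ is closed in $\mathbb R^d\setminus\{0\}$ and contains a neighborhood of $e_k$. Taking $j=0$ in (12) and $j=1,d/2$ in (11) gives

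$$y_k\ge\sqrt{1-q^2}\,\|y\|,\qquad T_{k,d/2}(y)\le\varepsilon_0\|y\|\qquad\text{for }y\in S_k. \tag{13}$$

On $S_k$, we want $F$ to agree with

$$F_k(y):=\tfrac12\|y\|^2+P_k(y),\qquad P_k(y):=-\rho\|y\|\,y_{k+1}. \tag{14}$$

For $y\in S_k$, write $r:=\|y\|$ and $w:=y_{k+1}/r$. Then $|w|\le\varepsilon_0$ and

$$\nabla P_k(y)=-\rho(wy+re_{k+1}),\qquad|P_k(y)|\le\rho\varepsilon_0r^2,\qquad\|\nabla P_k(y)\|\le\rho(1+\varepsilon_0)r. \tag{15}$$

Since $\|\nabla F_k(y)\|^2=(1+\rho^2-4\rho w+3\rho^2w^2)r^2$ and $4\varepsilon_0\le\rho$, we have

$$0.49\,r^2\le F_k(y)\le r^2,\qquad r^2\le\|\nabla F_k(y)\|^2\le1.1\,r^2. \tag{16}$$

**Lemma 1** *If $y\in S_k$ and $\alpha\in[a,b]$, then $y^+:=y-\alpha\nabla F_k(y)$ lies in the interior of $S_{k+1}$, and*

$$\|y^+\|\ge\max\{\rho/3,\ \alpha-1\}\,\|y\|. \tag{17}$$

*Proof* Put $\widetilde y:=y-y_{k+1}e_{k+1}$. By (15),

$$y^+=\lambda\widetilde y+ve_{k+1},\qquad\lambda:=1-\alpha(1-\rho w),\qquad v:=(\alpha\rho+\lambda w)r.$$

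We first bound $\chi:=|\lambda|\,\|\widetilde y\|/\|y^+\|$.

*Case A: $\lambda\ge0$.* Here $\lambda\le1$, so $v\ge(a\rho-\varepsilon_0)r>\sqrt\theta\,r$ by (10). Hence $\chi<q$. Since $v>|w|r$, we also have $\|y^+\|\ge\lambda r$.

*Case B: $\lambda<0$.* From $\alpha\le b$ we get $|\lambda|\le\alpha(1+\varepsilon_0-1/b)$, hence $\alpha\ge|\lambda|(1+1/b-\varepsilon_0)$. Therefore

$$v\ge|\lambda|r\Big(\rho+\frac\rho b-2\varepsilon_0\Big)\ge|\lambda|r\rho\Big(1+\frac1{2b}\Big)>0.$$

Thus $v^2\ge\lambda^2r^2(\rho^2+2\theta)$. Since $1+\rho^2+2\theta>(1+\rho^2)(1+\theta)$, we obtain $\chi<q'$.

We now verify the conditions defining $S_{k+1}$. For $j=0$, (11) is an identity, and the first alternative in (12) holds strictly because $v>0$. For $j\ge1$,

$$T_{k+1,j}(y^+)^2=\lambda^2\big(T_{k,j-1}(y)^2-y_{k+1}^2\big)\le\lambda^2\,T_{k,j-1}(y)^2\,\frac{\|\widetilde y\|^2}{r^2},$$

so that

$$\frac{T_{k+1,j}(y^+)}{\|y^+\|}\le\chi\,\frac{T_{k,j-1}(y)}{r}. \tag{18}$$

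Hence $y^+$ satisfies (11) strictly. By (18), it satisfies the second alternative in (12) strictly in Case B. The same is true in Case A if $y$ satisfies this alternative for $j-1$. In the remaining case,

$$y^+_{k+1-j}=\lambda y_{k-(j-1)}\ge-\frac{(j-1)\varepsilon_0}{d}\lambda r>-\frac{j\varepsilon_0}{d}\|y^+\|.$$

Thus $y^+$ is an interior point of $S_{k+1}$.

Finally, (16) gives $\|y^+\|\ge(\alpha-1)r$. For $\alpha\le\frac12$, it also gives $\|y^+\|\ge0.4\,r$. For $\alpha\ge\frac12$, we have $|\lambda|\le2\alpha$, so $\|y^+\|\ge v\ge\alpha(\rho-2\varepsilon_0)r\ge\rho r/3$. □

### 2.3 Convex extension

We use the following theorem of Azagra et al. [5]; for finite sets, see Taylor et al. [19]. Let $E\subseteq\mathbb R^d$ be nonempty and $\Gamma>0$. Suppose that $\varphi:E\to\mathbb R$ and $G:E\to\mathbb R^d$ satisfy

$$\varphi(z)-\varphi(y)-G(y)^T(z-y)\ge\frac1{2\Gamma}\|G(z)-G(y)\|^2\quad\text{for }y,z\in E. \tag{19}$$

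Then some convex function on $\mathbb R^d$ with $\Gamma$-Lipschitz gradient has the values $\varphi$ and the gradients $G$ on $E$.

**Theorem 1** *There is a function $F:\mathbb R^d\to\mathbb R$ with $F=F_k$ and $\nabla F=\nabla F_k$ on $S_k$ for every $k$. It is strongly convex with modulus $m:=1/(140b)$, its gradient has the Lipschitz constant $L:=350b$, and its minimum is $F(0)=0$.*

*Proof* Let $y\in S_k$ and $z\in S_l$, and put $r:=\|y\|$, $s:=\|z\|$,

$$D:=F_l(z)-F_k(y)-\nabla F_k(y)^T(z-y),\qquad\Delta:=\nabla P_l(z)-\nabla P_k(y).$$

We claim that

$$\|z-y\|^2\le140\,bD,\qquad\|\Delta\|^2\le33\,bD. \tag{20}$$

Suppose first that $l=k$. At a nonzero point with unit direction $\omega$, the Hessian of $P_k$ is

$$-\rho\big(\omega e_{k+1}^T+e_{k+1}\omega^T+\omega_{k+1}(I-\omega\omega^T)\big).$$

Hence $\nabla P_k$, which is continuous at $0$, is $3\rho$-Lipschitz on $\mathbb R^d$. This gives $D\ge\frac13\|z-y\|^2$ and $\|\Delta\|\le\|z-y\|$, and (20) follows.

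Now let $l=k+j$ with $1\le j\le d-1$. Coordinate $k$ has age $j$ at stage $l$, and coordinate $l$ has age $d-j$ at stage $k$. One of these ages is at least $d/2$. By (13) and (10),

$$\|y/r-z/s\|\ge\sqrt{1-q^2}-\varepsilon_0\ge0.9\sqrt\theta. \tag{21}$$

In particular, the $d$ cones are disjoint. From $\nabla P_k(y)^Ty=2P_k(y)$ and (15), we obtain

$$\begin{aligned}D&=\tfrac12\|z-y\|^2+\rho rz_{k+1}+P_l(z)+P_k(y)+\rho w\,y^Tz\\&\ge\tfrac12\|z-y\|^2+\rho rz_{k+1}-\rho\varepsilon_0(r+s)^2.\end{aligned} \tag{22}$$

We distinguish two cases to show that

$$D\ge\frac\theta{16}(r+s)^2. \tag{23}$$

*Case A: $z_{k+1}\ge-\varepsilon_0s$.* We have

$$\|z-y\|^2=(r-s)^2+rs\,\|y/r-z/s\|^2\ge\tfrac14(r+s)^2\|y/r-z/s\|^2.$$

Hence (21) and (22) give $D\ge(\theta/10-\varepsilon_0)(r+s)^2$, which implies (23).

*Case B: $z_{k+1}<-\varepsilon_0s$.* Coordinate $k+1$ has age $j-1$ at stage $l$. Therefore (13) gives $j\le d/2$, and (12) gives $T_{l,j-1}(z)\le q's$.

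The coordinates $k+1,\dots,k+j$ have age at least $d/2$ at stage $k$. By (13), they contribute at most $\varepsilon_0rs$ to $y^Tz$. The other coordinates contribute at most $rT_{l,j}(z)$. Since $T_{l,j}(z)^2+z_{k+1}^2=T_{l,j-1}(z)^2$, the Cauchy–Schwarz inequality yields

$$y^Tz-\rho rz_{k+1}\le\varepsilon_0rs+r\sqrt{1+\rho^2}\;T_{l,j-1}(z)\le(q+\varepsilon_0)rs.$$

Substituting into (22) and using (10), we get

$$D\ge\tfrac12(r^2+s^2)-(q+\varepsilon_0)rs-\rho\varepsilon_0(r+s)^2\ge\Big(\frac\theta{12}-\varepsilon_0\Big)(r+s)^2.$$

This again implies (23).

By (9), inequality (23) says that $\rho^2(r+s)^2\le32\,bD$. Together with (15), this gives the second inequality in (20). For the first, we insert $z_{k+1}\ge-\|z-y\|-\varepsilon_0r$ into (22) and use $\rho r\|z-y\|\le\frac14\|z-y\|^2+\rho^2r^2$. This gives

$$D\ge\tfrac14\|z-y\|^2-(\rho^2+2\rho\varepsilon_0)(r+s)^2\ge\tfrac14\|z-y\|^2-33\,bD.$$

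Thus (20) holds in all cases.

On $E:=\bigcup_kS_k$, define $\varphi(y):=F_k(y)-\frac m2\|y\|^2$ and $G(y):=\nabla F_k(y)-my$ for $y\in S_k$. By (20), the left hand side of (19) is $D-\frac m2\|z-y\|^2\ge D/2$, and

$$\|G(z)-G(y)\|^2\le2\|z-y\|^2+2\|\Delta\|^2\le346\,bD.$$

Hence (19) holds with $\Gamma=346b$. Adding $\frac m2\|y\|^2$ to the convex extension gives $F$. Letting $y\to0$ in $S_0$ shows that $F(0)=0$ and $\nabla F(0)=0$. □

## 3 Complexity results for admissible runs

### 3.1 Step size bounds

Given $\eta$, $K$, and $M$, we choose

$$a:=\frac{1-\eta}{3K},\qquad\zeta:=\Big(\frac\rho3\Big)^{M+2},\qquad b:=\frac{16(M+1)}{\zeta^2},\qquad\Lambda:=\frac1{280(M+1)b}, \tag{24}$$

with $\rho=\sqrt a/10$ as before. Since $\zeta\le a/900$, we have $b\ge2/a^2$, so Theorem 1 applies. Moreover, $b\ge18K$ and $\Lambda\le\min(\rho^2,m/2)$.

Let $h:\mathbb R\to\mathbb R$ be convex, with minimum $h(0)=0$ and a $\Lambda$-Lipschitz derivative. With $n:=d+1$, put

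$$f(x):=F(y)+h(t)\quad\text{for }x=(y,t)\in\mathbb R^d\times\mathbb R. \tag{25}$$

Then (L) holds with $\overline\gamma=L$ and $\widehat x=0$. We write $r:=\|y\|$ and $\tau:=|h'(t)|$, and denote by $r_\ell,\tau_\ell$ their values at $x^\ell=(y^\ell,t_\ell)$.

**Lemma 2** *Let $y\in S_k$, $p=-g(x)$, and $\alpha\in[a,b]$. Then $\psi'(\alpha)+\nu\le2\alpha\nu$. If $r\le\rho\tau$, then $\psi'(\alpha)+\nu\le4\rho^2\alpha\nu$.*

*Proof* Put $u:=\nabla F(y)$, so that $\nu=\|u\|^2+\tau^2$. By Lemma 1, $y^+:=y-\alpha u$ lies in $S_{k+1}$. Therefore

$$\psi'(\alpha)+\nu\le\alpha\|u\|^2+u^T\nabla P_k(y)-u^T\nabla P_{k+1}(y^+)+\alpha\Lambda\tau^2.$$

By (15) and (16),

$$u^T\nabla P_k(y)=2P_k(y)+\|\nabla P_k(y)\|^2\le2\rho^2\|u\|^2.$$

Coordinate $k+2$ has age $d-2$ at stage $k$, so $|u_{k+2}|\le2\varepsilon_0r$. Hence

$$|u^T\nabla P_{k+1}(y^+)|\le\rho\|y^+\|\big(\varepsilon_0\|u\|+|u_{k+2}|\big)\le3\rho\varepsilon_0(1+\alpha)\|u\|^2.$$

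Since $3\rho\varepsilon_0\le\rho^2\le\min(\alpha,1)/100$, we conclude that

$$\psi'(\alpha)+\nu\le\alpha\big(2\|u\|^2+\Lambda\tau^2\big).$$

Both assertions now follow from $\Lambda\le\rho^2$ and $\|u\|^2\le1.1\,r^2$. □

The next theorem bounds all step sizes by a constant, however flat $h$ is.

**Theorem 2** *Let $f$ be given by* (25)*, and suppose that $y^0\in S_0$ and $r_0\ge\tau_0$. Then every admissible run satisfies, for all $\ell\ge0$,*

$$y^\ell\in S_\ell,\qquad r_\ell\ge\zeta\tau_\ell,\qquad a\le\alpha_\ell\le b.$$

*In particular, no admissible run reaches a stationary point.*

*Proof* We use induction. Suppose that the first two assertions hold for all $i\le\ell$, and the third for all $i<\ell$. Since $h'$ is nondecreasing and $\Lambda$-Lipschitz, and by (17),

$$(1-b\Lambda)\tau_i\le\tau_{i+1}\le\tau_i,\qquad r_{i+1}\ge\frac\rho3\,r_i\qquad\text{for }i<\ell. \tag{26}$$

We first bound $\alpha_\ell$ from below. For $i\in I_\ell$, Lemma 2 at $x^i$ gives $\psi'(Ka)+\nu\le\frac23(1-\eta)\nu$. As $\psi'$ is nondecreasing, $\alpha_W(x^i)>Ka$. If $r_i\le\rho\tau_i$, the lemma also gives

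$$\psi'(2K)+\nu\le8K\rho^2\nu<(1-\eta)\nu,$$

hence $\alpha_W(x^i)>2K$. By (7),

$$\alpha_\ell\ge a,\qquad\text{and}\qquad\alpha_\ell\ge2\ \text{ if }r_i\le\rho\tau_i\text{ for all }i\in I_\ell. \tag{27}$$

Next we bound $\alpha_\ell$ from above. Let $(y^+,t^+):=x^\ell-bg(x^\ell)$ and $i\in I_\ell$. By Lemma 1, (16), and (26),

$$F(y^+)\ge0.49(b-1)^2r_\ell^2\ge\tfrac13b^2r_\ell^2,\qquad F(y^i)\le r_i^2\le r_\ell^2/\zeta^2.$$

Since $(1-b\Lambda)^M\ge\frac12$, (26) also gives $\tau_i\le2\tau_\ell$. By the convexity of $h$,

$$h(t_i)-h(t^+)\le\tau_i|t_i-t^+|\le(M+1)b\tau_i^2\le4(M+1)b\,r_\ell^2/\zeta^2.$$

Consequently, the line function $\psi$ at $x^\ell$ satisfies

$$\psi(b)-\max_{i\in I_\ell}f(x^i)\ge\Big(\frac{b^2}3-\frac{5(M+1)b}{\zeta^2}\Big)r_\ell^2=\frac{b^2r_\ell^2}{48}>0. \tag{28}$$

In particular, $\psi(b)>\psi(0)$, so the convex function $\psi$ increases beyond $b$. Hence (8) forces $\alpha_\ell<b$. Lemma 1 now gives $y^{\ell+1}\in S_{\ell+1}$, and (26) also holds for $i=\ell$.

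It remains to bound $r_{\ell+1}$. If $r_i\le\rho\tau_i$ for all $i\in I_\ell$, then (27) and (17) give

$$r_{\ell+1}\ge r_\ell\ge\zeta\tau_\ell\ge\zeta\tau_{\ell+1}.$$

Otherwise $r_i>\rho\tau_i$ for some $i\in I_\ell$, and (26) gives $r_{\ell+1}\ge(\rho/3)^{M+1}\rho\tau_i\ge\zeta\tau_{\ell+1}$. □

Condition (7) entered the proof only through (27). For $M\ge1$ and $\ell\ge1$, the long step of Barzilai & Borwein [6] also satisfies (27). Indeed, it equals $\alpha_{\ell-1}\nu/(\psi'(\alpha_{\ell-1})+\nu)$, with $\psi$ and $\nu$ taken at $x^{\ell-1}$, and Lemma 2 applies. Theorems 2 and 3 therefore remain valid if this step is allowed as an alternative to (7), still subject to (8). Nonmonotone searches with this trial step go back to Raydan [17].

### 3.2 Iteration complexity

**Theorem 3** *Given $\eta\in\,]0,1[$, $K\ge1$, and $M\ge0$, there are constants $n$ and $C$, depending only on these parameters, with the following properties. All functions below are defined on $\mathbb R^n$ and satisfy* (L) *with $\widehat x=0$ and $f(0)=0$.*

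*(i) For every $\kappa\ge C$, there are a function $f$ with condition number at most $\kappa$ and a nonempty open cone $U$ such that every admissible run with $x^0\in U$ satisfies, for all $\ell\ge0$,*

$$f(x^\ell)\ge\frac12\Big(1-\frac C\kappa\Big)^\ell f(x^0),\qquad\|g(x^\ell)\|\ge\frac13\Big(1-\frac C\kappa\Big)^\ell\|g(x^0)\|. \tag{29}$$

*For $\kappa\ge2C$, reducing either quantity by the factor $\varepsilon$ thus takes at least $\frac\kappa{2C}\log\frac1{3\varepsilon}$ iterations.*

*(ii) For every $N\ge1$, there are $f$ and $x^0\ne\widehat x$ such that every admissible run satisfies*

$$\min_{\ell\le N}f(x^\ell)\ge\frac{\overline\gamma\,\|x^0-\widehat x\|^2}{8CN}.$$

*(iii) For every $\varepsilon>0$, there are $f$, $x^0$, and $c>0$ such that every admissible run satisfies $f(x^\ell)\ge c(\ell+1)^{-1-\varepsilon}$ for all $\ell\ge0$.*

*For the SDC, one may take $C=\mathcal O(\beta^{-4})$ and $n=\mathcal O(\beta^{-3}\log\beta^{-1})$.*

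*Proof* We use (25), with $n=d+1$ and $C:=10^5(M+1)b^2$. For the SDC, we have $a=\beta/3$, $b=\mathcal O(\beta^{-2})$, and $\theta^{-1}=\mathcal O(\beta^{-3})$. This gives the last assertion.

(i) Take $h(t)=\frac12\sigma t^2$ with $\sigma:=L/\kappa$. Then $\sigma\le\Lambda\le m/2$, so $f$ has condition number at most $\kappa$. Let $U$ consist of all $(y,t)$ with $y$ in the interior of $S_0$ and $\sigma t<\|y\|<2\sigma t$. By Theorem 2,

$$t_\ell\ge(1-b\sigma)^\ell t_0,\qquad(1-b\sigma)^2\ge1-700b^2/\kappa\ge1-C/\kappa.$$

By (16), $f(x^0)\le\sigma t_0^2$ and $\|g(x^0)\|\le3\sigma t_0$. Since $f(x^\ell)\ge\frac12\sigma t_\ell^2$ and $\|g(x^\ell)\|\ge\sigma t_\ell$, we obtain (29). The iteration count follows from $1-s\ge e^{-2s}$ for $0\le s\le\frac12$.

(ii) Use the same construction with $\kappa=CN$. For $\ell\le N$, we have $(1-b\sigma)^{2\ell}\ge1-700b^2/C\ge\frac12$. Since $\|x^0\|^2\le2t_0^2$,

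$$f(x^\ell)\ge\frac{\sigma t_0^2}4\ge\frac{L\|x^0\|^2}{8CN}.$$

(iii) Choose an integer $j\ge2$ with $(j+1)/(j-1)\le1+\varepsilon$. Let $h$ be even, with $h(0)=0$ and $h'(t)=\Lambda\min(t,1)^j/j$ for $t\ge0$. Start at $x^0=(e_0,1)$.

By Theorem 2, $0<t_\ell\le1$ and $t_{\ell+1}\ge t_\ell(1-b\Lambda t_\ell^{j-1}/j)$. For $s_\ell:=t_\ell^{j-1}$, Bernoulli's inequality gives $s_{\ell+1}\ge s_\ell(1-s_\ell/2)$, hence $1/s_{\ell+1}\le1/s_\ell+1$. Thus $s_\ell\ge1/(\ell+1)$, and

$$f(x^\ell)\ge h(t_\ell)\ge\frac{\Lambda}{j(j+1)}(\ell+1)^{-(j+1)/(j-1)}.\qquad\square$$

### 3.3 The bounded angle condition

The complexity theory in [16] allows iterations $x^{\ell+1}=x^\ell+\alpha_\ell p^\ell$ with any directions satisfying the **bounded angle condition**

$$-g(x^\ell)^Tp^\ell\ge\delta\,\|g(x^\ell)\|\,\|p^\ell\|>0. \tag{30}$$

For $\delta$ close to one, this additional freedom does not help.

**Theorem 4** *Given $\beta\in\,]0,\frac14[$, there are $\delta<1$, $n$, and $C$, depending only on $\beta$, such that Theorem* 3(i) *holds for all runs whose directions satisfy* (30) *and whose steps satisfy the SDC.*

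*Proof* Use $f$ and $U$ from the proof of Theorem 3(i), with $\eta=1-\beta$, $K=1$, and $M=0$. Thus $a=\beta/3$, $\zeta=\rho^2/9$, and $\tau=\sigma t$. Enlarge $C$ so that $\kappa\ge C$ implies $8b\sigma\le a\beta$. With $Z:=8/\beta+4b$, we show by induction that

$$y^\ell\in S_\ell,\qquad t_\ell>0,\qquad r_\ell\ge\zeta\tau_\ell,\qquad F(y^\ell)\le Z\tau_\ell^2. \tag{31}$$

This holds for $\ell=0$. Assume it for some $\ell$, and omit this index. By (16) and (31), the ratios of $r$, $\tau$, and $\|g\|$ are bounded in terms of $\beta$. All constants implied by $\mathcal O$ below depend only on $\beta$.

Rescaling $p$ and $\alpha$ reciprocally changes neither the step nor its Goldstein quotient. We may therefore assume that $-g^Tp=\nu=\|g\|^2$. Then (30) gives $\|p+g\|\le\vartheta\|g\|$, where $\vartheta:=\sqrt{\delta^{-2}-1}$.

Let $\widetilde\psi$ and $\psi$ be the line functions along $p$ and $-g$. By (L), their values and their derivatives on $[0,b]$ differ by $\mathcal O(\vartheta\nu)$. Lemma 2 and the derivation of (28) give

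$$\psi'(a)+\nu\le\tfrac23\beta\nu,\qquad\psi(b)-\psi(0)\ge\tfrac1{48}b^2r^2,$$

and also $\psi'(3)+\nu\le\frac12\beta\nu$ if $r\le\rho\tau$. On the other hand, the SDC and (6) imply $\widetilde\psi'(\alpha)+\nu\ge\beta\nu$ and $\widetilde\psi(\alpha)<\widetilde\psi(0)$. For sufficiently small $\vartheta$, it follows that $\alpha\in[a,b]$, and that $\alpha\ge3$ if $r\le\rho\tau$.

The point $y^{\ell+1}$ differs from $y-\alpha\nabla F(y)$ by $\mathcal O(\vartheta r)$. For unit vectors $y\in S_\ell$ and $\alpha\in[a,b]$, the latter points form a compact subset of the interior of $S_{\ell+1}$, by Lemma 1. There are only $d$ cones, so homogeneity gives $y^{\ell+1}\in S_{\ell+1}$ for sufficiently small $\vartheta$.

After a further reduction of $\vartheta$, (17) gives $r_{\ell+1}\ge\rho r/9$, and $r_{\ell+1}\ge r$ if $\alpha\ge3$. Likewise, $0\le t-t_{\ell+1}\le2\alpha\tau$, so that

$$(1-2b\sigma)\,t\le t_{\ell+1}\le t. \tag{32}$$

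Distinguishing the cases $r\le\rho\tau$ and $r>\rho\tau$, we obtain $r_{\ell+1}\ge\zeta\tau_{\ell+1}$.

For the last inequality in (31), we use $\mu(\alpha)\ge\beta$ and $\nu\ge r^2$ to get

$$F(y^{\ell+1})\le F(y)+\alpha(2\tau^2-\beta r^2).$$

If $\beta r^2\ge4\tau^2$, the right hand side is at most

$$(1-\tfrac12a\beta)F(y)\le(1-4b\sigma)Z\tau^2\le Z\tau_{\ell+1}^2.$$

Otherwise it is at most $(4/\beta+2b)\tau^2\le Z\tau_{\ell+1}^2$. This proves (31).

All restrictions on $\vartheta$ depend only on $\beta$. Since $(1-2b\sigma)^2\ge1-C/\kappa$, (29) follows from (32) as before. □

## 4 Sharpness of the results

For the SDC, the orders in Theorem 3(i) and (ii) are attained. By [16, Theorem 2(ii)], every SDC step of (2) satisfies the **efficiency criterion**

$$f(x^\ell)-f(x^{\ell+1})\ge\frac{2\beta}{\overline\gamma}\|g(x^\ell)\|^2. \tag{33}$$

If the condition number is at most $\kappa$, each step therefore multiplies $f-f(\widehat x)$ by at most $1-4\beta/\kappa$. On our function, the best and the worst SDC runs from $U$ thus have the same order of complexity.

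In the convex case, the steps with $\mu(\alpha_\ell)=\frac12$ satisfy the SDC and $\alpha_\ell\ge1/\overline\gamma$. Convexity gives

$$\|x^{\ell+1}-\widehat x\|^2\le\|x^\ell-\widehat x\|^2-2\alpha_\ell\big(f(x^{\ell+1})-f(\widehat x)\big).$$

Summation yields the classical bound $f(x^N)-f(\widehat x)\le\overline\gamma\|x^0-\widehat x\|^2/(2N)$.

Neither monotonicity nor efficiency is responsible for the lower bound. To show this, we use short steps followed by a long one, as Gonzaga & Schneider [9] do for quadratics.

**Theorem 5** *Let $f$ and $x^0\in U$ be as in the proof of Theorem* 3(i)*, and let $0<\varepsilon\le\frac13$. There is a run of* (2) *that reaches $f(x^\ell)\le\varepsilon f(x^0)$ in $\mathcal O(\log(\kappa/\varepsilon))$ iterations, with a constant depending only on $\eta,K,M$. All its steps satisfy the Armijo condition with $\mu'=\frac14$ and the efficiency criterion* (33) *with $\beta=\frac18$.*

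*Proof* A step of size $1/L$ has $\mu\ge\frac12$. By the standard contraction estimate for strongly convex functions, it multiplies $r$ by at most $1-m/L$. It multiplies $\tau$ by $1-\sigma/L\ge1-m/(2L)$. Hence it multiplies $r/\tau$ by at most $1-m/(2L)$.

Initially $r/\tau<2$. After $\mathcal O(\log(\kappa/\varepsilon))$ such steps, we therefore reach a point $x$ with $4L^3r^2\le\varepsilon\sigma\tau^2$.

Now take the step size $1/\sigma$. The new point $x^+$ has $t^+=0$ and $\|y^+\|\le2Lr/\sigma$, so

$$f(x^+)\le\frac{2L^3r^2}{\sigma^2}\le\frac{\varepsilon\tau^2}{2\sigma}\le\varepsilon f(x).$$

Since $\nu\le\tau^2+L^2r^2\le(1+\varepsilon)\tau^2$, this step has $\mu\ge(1-\varepsilon)/(2+2\varepsilon)\ge\frac14$. Finally, (33) holds because all step sizes are at least $1/L$. □

Our last result shows that quadratic examples of fixed dimension cannot give Theorem 3(i). It includes the default value $\beta=0.02$ of `CLS`.

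**Proposition 2** *Let $0<\beta\le\frac5{36}$ and $0<\varepsilon\le\frac12$. On a strictly convex quadratic on $\mathbb R^n$ with condition number $\kappa$, every starting point has an SDC run of* (2) *that reaches $\|g(x^\ell)\|\le\varepsilon\|g(x^0)\|$ in $\mathcal O(n^2\log(n\kappa/\varepsilon))$ iterations.*

*Proof* Let $g_i$ be the gradient components in an orthonormal eigenbasis of the Hessian, with eigenvalues $\lambda_i$. Put $\overline\lambda:=\sum_i\lambda_ig_i^2/\|g\|^2$. A step multiplies $g_i$ by $1-\alpha\lambda_i$ and has $\mu(\alpha)=1-\alpha\overline\lambda/2$.

If some $g_i\ne0$ has $\frac35\overline\lambda\le\lambda_i\le3\overline\lambda$, take $\alpha=1/\lambda_i$. Then $\mu\in[\frac16,\frac56]$, so the SDC holds, and $g_i$ vanishes from then on. This happens at most $n$ times. Otherwise take $\alpha=1/\overline\lambda$, for which $\mu=\frac12$.

Consider a block of consecutive steps of the second kind before termination. At each such step, the eigenvalues below $\frac35\overline\lambda$ contribute at most three fifths of $\sum_i\lambda_ig_i^2$. Hence some index satisfies

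$$\lambda_i>3\overline\lambda,\qquad g_i^2\ge\frac{2\varepsilon^2\|g(x^0)\|^2}{5n\kappa}.$$

Mark such an index, and keep it marked as long as $\lambda_i>3\overline\lambda$. During this time, $|g_i|$ at least doubles in each step. Since $f$ decreases, $\|g\|^2\le\kappa\|g(x^0)\|^2$, so the mark lasts for $\mathcal O(\log(n\kappa/\varepsilon))$ steps.

If the mark expires within the block, then $\lambda_i<\frac35\overline\lambda$, so the next marked index has a larger eigenvalue. Thus each block has at most $n$ marks, and there are at most $n+1$ blocks. □

We do not know whether the dimension in Theorem 3 can be chosen independently of the line search parameters, or what the best dependence of $C$ on $\beta$ is.
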